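\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{A.}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\KL}{\operatorname{KL}}

\title{\LARGE \bf Learning Approximate Equilibria of Identical Interests Games with a Number of Utility Evaluations Independent of the Number of Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampled variants of Fictitious Play (FP) make learning in large games cheaper by replacing expected utilities with utilities at random test actions. Even the variant that draws a single sample evaluates the utility function at least once per player in every round. This paper shows that, in identical interests games, the \emph{total} number of evaluations need not depend on the number of players. We analyze Reinforced Sampled Play (RSP), a finite-memory process that draws one test action and makes one evaluation per round. Consider any $n$-player game with at most $m$ actions per player and a common utility in $[0,1]$. Using $O(m\epsilon^{-3}\log^2(m/\epsilon))$ evaluations, which may carry bounded unbiased noise, RSP returns a mixed $\epsilon$-Nash equilibrium with probability at least $0.9$. This is optimal up to logarithmic factors in large games: for small $\epsilon$ and $n\geq m/\epsilon^3$, every algorithm needs $\Omega(m\epsilon^{-3}/\log^5(1/\epsilon))$ evaluations, even exact ones. In contrast, deterministic algorithms, and algorithms that return a pure strategy, need $\Omega(n)$ evaluations for any $\epsilon<1/4$.
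\end{abstract}

\section{Introduction}

In an identical interests game, a group of agents share one utility function and each agent controls one of its arguments. Such games model cooperative control problems. They also model black-box optimization, with each decision variable treated as a player and Nash equilibrium serving as the notion of local optimality \cite{Lambert}. In these applications, evaluating the utility may require a simulation or a physical experiment, and the number of evaluations is often the dominant cost.

Fictitious Play (FP) \cite{Brown} converges to the set of equilibria in every finite identical interests game \cite{MS}. However, it uses expected utilities, which are sums of exponentially many terms in the number of players $n$.

Sampled FP \cite{Lambert} estimates these sums from a growing number of random ``test actions.'' Swenson, Kar and Xavier \cite{SKX} showed that one test action per round is enough, provided that estimates are carried over between rounds. Their algorithm is called Computationally Efficient Sampled FP (CESFP). Its cost still grows with $n$, since every unilateral deviation from the test action is evaluated, and its guarantee is asymptotic. This leaves open the question behind this line of work: how many evaluations does it take to learn an approximate equilibrium when the number of players is large?

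In this paper we answer the question up to logarithmic factors. We consider a process, which we call Reinforced Sampled Play (RSP), that retains the single test action of CESFP but computes no best responses. The players keep a short memory of past test actions. In each round they draw a new test action from that memory and evaluate the utility \emph{once}. The higher the utility, the more likely the test action is to replace a remembered one.

Intuitively, only a few players can strongly affect a bounded utility when play is sufficiently mixed. The difficulty is that this set of players changes with the strategies, and that identifying even one of them takes on the order of $\log n$ evaluations. RSP identifies no one. All players adapt in every round, and the process is arranged so that the random motion of the irrelevant players does no harm on average.

The main contribution of the paper consists of the following results for games with a common utility in $[0,1]$ and at most $m$ actions per player.
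\begin{enumerate}
\item For every $n$, RSP stopped at a random round finds a mixed $\epsilon$-Nash equilibrium with probability at least $0.9$ using $O(m\epsilon^{-3}\log^2(m/\epsilon))$ evaluations. A slower bound, also free of $n$, holds at every fixed round (Theorem \ref{thm_main} and Corollary \ref{cor_main}).
\item For small $\epsilon$ and $n\geq m/\epsilon^3$, every algorithm needs $\Omega(m\epsilon^{-3}/\log^5(1/\epsilon))$ evaluations (Theorem \ref{thm_lower}).
\item Deterministic algorithms, and algorithms with pure outputs, need $\Omega(n)$ evaluations for any $\epsilon<1/4$ (Theorem \ref{thm_linear}).
\end{enumerate}

The best earlier bounds known to us for this class of games are linear in $n$. With exact evaluations, letting one player improve at a time takes $O(nm/\epsilon)$ evaluations. With noisy evaluations, the coordinate ascent method of Song, Mei and Bai \cite{SMB} takes $O(nm/\epsilon^3)$ up to logarithms, and those authors give a lower bound of order $nm/\epsilon^2$ for finding \emph{pure} equilibria. Sample-based policy gradient bounds \cite{Leonardos,Ding} are polynomial in $n$. These works cover the wider class of Markov potential games. FP itself can need exponentially many rounds in potential games \cite{Panageas,APPS}.

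In other classes of games, the number of payoff queries is known to grow with $n$ or has been bounded by a growing function of $n$. Approximate Nash equilibria of general games need exponentially many queries \cite{Babichenko,Rubinstein}. Approximate correlated equilibria of binary-action games need on the order of $\log n$ randomized queries \cite{GR} and exponentially many deterministic ones \cite{HN}. A logarithmic bound is also known for constant-accuracy Nash equilibria when each player has little influence on the others \cite{GMW}.

Several of our tools come from elsewhere. Up to the form of the acceptance rule, the Markov chain underlying RSP is the evolutionary model of Watkins and Buttkewitz \cite{WB}, who identified its stationary distribution (see also \cite{LW}). Our contribution is its finite-time equilibrium guarantee. The use of entropy decay to draw conclusions about a chain that has not mixed follows \cite{BCESZ,LMRRW}. Proposals that preserve a reference measure are a known route to dimension-independent sampling \cite{CRSW}. The lower bound combines a sequential construction in the spirit of \cite{Arjevani} with a change of measure from bandit theory \cite{Auer}.

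Section \ref{sec_prelims} fixes notation, and Section \ref{sec_sampled} recalls the cost of Sampled FP and CESFP. Section \ref{sec_rsp} presents RSP and proves the main result. Section \ref{sec_lower} proves the lower bounds, and Section \ref{sec_conclusions} concludes. Supporting lemmas are proved in the appendix.

\section{Preliminaries}
\label{sec_prelims}

Let $N=\{1,\ldots,n\}$ be the set of players. Player $i$ has a finite action set $Y_i$ of size $m_i$, and $Y:=\prod_i Y_i$. We work under the following assumption.

\begin{assumption}
\label{a_game}
All players have the same utility function $u:Y\to[0,1]$, and $2\leq m_i\leq m$ for every $i$.
\end{assumption}

Let $\Delta_i$ be the set of distributions on $Y_i$, and let $\Delta^n:=\prod_i\Delta_i$. We identify $p\in\Delta^n$ with the product distribution $p(y)=\prod_i p_i(y_i)$, and an action with the point mass on it. The mixed utility is $U(p):=\sum_y p(y)u(y)$. The gain of player $i$ from switching to $\alpha\in Y_i$, and the largest such gain, are
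\[
g_{i\alpha}(p):=U(\alpha,p_{-i})-U(p),\qquad \gap(p):=\max_{i\in N,\ \alpha\in Y_i} g_{i\alpha}(p)\geq 0.
\]
The strategy $p$ is an \emph{$\epsilon$-Nash equilibrium} if $\gap(p)\leq\epsilon$. This condition constrains all $n$ players simultaneously.

We write $z_+:=\max\{z,0\}$. Relative entropy, in natural units, is denoted by $\KL$. We use its convexity, its chain rule, Pinsker's inequality $d_{TV}(\mu,\mu')\leq\sqrt{\KL(\mu\|\mu')/2}$, and the inequality
\begin{equation}
\label{eq_variational}
\E_\mu[h]\leq \KL(\mu\|\mu')+\ln\E_{\mu'}[e^{h}]
\end{equation}
for bounded $h$ (see \cite{BLM}, Chapter 4).

\subsection{Utility Evaluations}

An \emph{evaluation} at $y\in Y$ returns a number in $[0,1]$ whose conditional mean, given $y$ and the past, is $u(y)$. It is \emph{exact} if it returns $u(y)$. An algorithm knows the action sets, chooses its evaluation points adaptively and possibly at random, and outputs an element of $\Delta^n$. Our upper bounds allow noisy evaluations, and our lower bounds hold for exact ones.

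\section{Sampled FP and CESFP}
\label{sec_sampled}

In FP, each player best responds to the product $q_{-i}(t)$ of the other players' empirical distributions. Sampled FP draws $k_t$ test actions from $q(t)$, where $k_t$ grows faster than $\sqrt t$, and averages the resulting utilities. CESFP draws one test action $a^*(t)$ from $q(t)$ and sets
\[
\widehat U_i(\alpha,t)=(1-\rho(t))\widehat U_i(\alpha,t-1)+\rho(t)\,u(\alpha,a^*_{-i}(t))
\]
for every $i$ and $\alpha$. Each player then maximizes her estimate. For suitable weights $\rho(t)$, the empirical distribution converges almost surely to the set of equilibria \cite{SKX}.

One round of CESFP thus evaluates $u$ at $1+\sum_i(m_i-1)>n$ joint actions. For fixed $m$ and $\epsilon$ and large $n$, this exceeds the number of evaluations in an entire run of the algorithm below.

\section{Reinforced Sampled Play}
\label{sec_rsp}

\subsection{Algorithm Setup}

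Fix an integer $M\geq2$. The \emph{memory} is a list $x=(x^1,\ldots,x^M)\in Y^M$ of joint actions, whose entries we call slots. Player $i$ stores only her own components $x_i^1,\ldots,x_i^M$. Let $x^{-s}$ denote the memory without slot $s$, and let $C_{i\alpha}$ be the number of slots with $x_i^s=\alpha$. The empirical distribution of player $i$, including one unit of uniform prior weight, is
\begin{equation}
\label{eq_q}
q_i(\alpha):=\frac{C_{i\alpha}+1/m_i}{M+1}.
\end{equation}
We write $x(t)$ and $q(t)$ for the memory and the empirical distribution after round $t$.

\subsection{RSP Algorithm}

\noindent\emph{Initialize}\\
(i) Each player independently fills her slots $s=1,\ldots,M$ in order. For slot $s$ she draws $r$ uniformly from $\{1,\ldots,s\}$. If $r<s$ she copies her action from slot $r$, and if $r=s$ she chooses a uniformly random action. This defines $x(0)$.

\noindent\emph{Iterate} $(t\geq1)$\\
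(ii) A slot $s$, common to all players, is drawn uniformly from $\{1,\ldots,M\}$.

\noindent(iii) Each player $i$ independently draws $r$ uniformly from $\{1,\ldots,M\}$. Her test action $a_i^*(t)$ is $x_i^r(t-1)$ if $r\neq s$, and a uniformly random action if $r=s$.

\noindent(iv) One evaluation is made at $a^*(t)$, with result $R(t)$. With probability $(1+R(t))/4$, decided by a coin common to all players, slot $s$ is overwritten with $a^*(t)$. Otherwise the memory is unchanged.

\subsection{Discussion}

A player never observes the other players' actions and need not know $n$. In each round she receives only the slot index and the outcome of the coin. The total work of forming a test action is of course proportional to $n$. The quantities that do not depend on $n$ are the number of rounds, the number of evaluations, and each player's own work and storage.

Consider the game $u(y)=\ind\{y_j=1\}$, where $j$ is an unknown, uniformly random player. After $T$ exact evaluations, any algorithm names $j$ correctly with probability at most $2^T/n$. Thus a bound free of $n$ cannot come from first locating the players who matter.

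The initialization in step (i) is what removes $n$ from the analysis. Its distribution is stationary when $u$ is constant. For general $u$, the stationary distribution differs from it by a factor of at most $2^M$, whatever the number of players. The process may take very long to approach stationarity, but it has only $M\ln2$ units of relative entropy to lose. We show that a large expected gap forces a definite loss of relative entropy.

\subsection{Main Result}

\begin{theorem}
\label{thm_main}
Assume \textbf{A.\ref{a_game}} holds, and let $\{q(t)\}_{t\geq0}$ be generated by RSP with $M\geq2$. Then, for every number of players, every $t\geq0$ and every $T\geq1$,
\begin{align}
\E[\gap(q(t))]&\leq\frac{25\log_2(mM)}{M}+\frac{6mM^2}{\sqrt{t+1}},\label{eq_last}\\
\frac1T\sum_{t=0}^{T-1}\E[\gap(q(t))]&\leq\frac{25\log_2(mM)}{M}+\frac{12mM^2}{T}.\label{eq_avg}
\end{align}
\end{theorem}

\begin{proof}
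Let $\nu_t$ be the distribution of $x(t)$. Put $w:=(1+u)/2\in[1/2,1]$, and define a distribution $\pi$ on $Y^M$ by
\begin{equation}
\label{eq_pi}
\pi(x):=\frac1{Z_0}\,\nu_0(x)\prod_{s=1}^M w(x^s),
\end{equation}
where $Z_0\leq1$ is the normalizing constant. Let
\begin{equation}
\label{eq_D}
D_{t,s}:=\E_{x\sim\nu_t}\Big[\KL\big(\nu_t(\cdot\,|\,x^{-s})\,\big\|\,\pi(\cdot\,|\,x^{-s})\big)\Big],\qquad D_t:=\sum_{s=1}^M D_{t,s},
\end{equation}
where the conditional distributions are those of slot $s$. By Lemma \ref{lem_entropy} (see appendix), $D_t\leq 2M^2\ln2/\sqrt{t+1}$ and $\sum_{t\geq 0}D_t\leq4M^2\ln2$. Both claims therefore follow once we show that
\begin{equation}
\label{eq_goal}
\E[\gap(q(t))]\leq\frac{25\log_2(mM)}{M}+4mD_t .
\end{equation}
Fix $t$, and write $x=x(t)$ and $q=q(t)$.

\emph{Step 1: an auxiliary mixed strategy.} Given $x$, draw $p_1,\ldots,p_n$ independently, where $p_i$ is Dirichlet with parameters $(C_{i\alpha}+1/m_i)_{\alpha\in Y_i}$. The conditional mean of $p_i$ is $q_i$. Since $g_{i\alpha}$ is affine in each player's strategy, $g_{i\alpha}(q)=\E[g_{i\alpha}(p)\,|\,x]$. Hence
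\begin{equation}
\label{eq_jensen}
\E[\gap(q)]\leq\E[\gap(p)].
\end{equation}

Extend both $\nu_t$ and $\pi$ to distributions of $(p,x)$ by this same rule. By Lemma \ref{lem_urn} and \eqref{eq_pi}, under $\pi$ the slots are conditionally independent given $p$, each with distribution
\[
p^w(y):=\frac{p(y)w(y)}{\sum_{y'}p(y')w(y')}.
\]
The relative entropy between the two distributions of $(p,x)$ equals that between the two distributions of $x$. The relative entropy between the distributions of $(p,x^{-s})$ is at least that between the distributions of $x^{-s}$. Subtracting and using the chain rule gives
\begin{equation}
\label{eq_condKL}
\E\Big[\KL\big(\nu_t(\cdot\,|\,p,x^{-s})\,\big\|\,p^w\big)\Big]\leq D_{t,s}.
\end{equation}

\emph{Step 2: a test statistic.} Let $\kappa:=\lceil\log_2(mM^2)\rceil$ and $\theta:=8(\kappa+2)/M$, and define
\[
\phi(g):=\tfrac14\,g_+\min\{1,g_+/\theta\}^{\kappa}.
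\]
Abbreviate $g_{i\alpha}=g_{i\alpha}(p)$, $\phi_{i\alpha}=\phi(g_{i\alpha})$ and $p_{i\alpha}=p_i(\alpha)$. Set
\begin{equation}
\label{eq_ZS}
Z(p,y):=\sum_{i,\alpha}\phi_{i\alpha}\big(\ind\{y_i=\alpha\}-p_{i\alpha}\big),\qquad S(p):=\sum_{i,\alpha}p_{i\alpha}\phi_{i\alpha}g_{i\alpha}.
\end{equation}
The sum $\sum_sZ(p,x^s)=\sum_{i,\alpha}\phi_{i\alpha}(C_{i\alpha}-Mp_{i\alpha})$ measures how far profitable actions are overrepresented in the memory. We bound its expectation from both sides.

\emph{Step 3: the lower bound.} By Lemma \ref{lem_mgf}, $\ln\E_{y\sim p^w}[e^{-Z(p,y)}]\leq-S(p)/4$. Apply \eqref{eq_variational} to $h=-Z(p,\cdot)$, conditionally on $(p,x^{-s})$. With \eqref{eq_condKL} this gives $\E[Z(p,x^s)]\geq\E[S(p)]/4-D_{t,s}$. Summing over $s$,
\begin{equation}
\label{eq_low}
\E\sum_{i,\alpha}\phi_{i\alpha}(C_{i\alpha}-Mp_{i\alpha})\geq\frac M4\,\E[S(p)]-D_t .
\end{equation}

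\emph{Step 4: the upper bound.} Fix $i$ and $\alpha$. Let $z:=p_{i\alpha}$, and let $p_i'$ be $p_i$ conditioned on $Y_i\setminus\{\alpha\}$. By a standard property of the Dirichlet distribution, given $x$, $p_{-i}$ and $p_i'$, the variable $z$ is $\mathrm{Beta}(a,b)$ with $a=C_{i\alpha}+1/m_i>0$ and $b=M+1-a>0$. The function $z^a(1-z)^b$ vanishes at $0$ and $1$, and its derivative is $(a-(M+1)z)z^{a-1}(1-z)^{b-1}$. Integration by parts thus gives, for Lipschitz $h$,
\[
\E_z\big[(a-(M+1)z)h(z)\big]=-\E_z\big[z(1-z)h'(z)\big].
\]
We have $g_{i\alpha}=(1-z)\delta$, where $\delta:=U(\alpha,p_{-i})-U(p_i',p_{-i})$ is fixed by the conditioning. Take $h(z):=\phi((1-z)\delta)$. This function is piecewise a nonnegative multiple of $1-z$ or of $(1-z)^{\kappa+1}$. Therefore $-(1-z)h'(z)\leq(\kappa+1)h(z)$ almost everywhere, and
\begin{equation}
\label{eq_up}
\E\big[\phi_{i\alpha}(C_{i\alpha}-Mp_{i\alpha})\big]\leq\E\Big[(\kappa+2)p_{i\alpha}\phi_{i\alpha}-\frac{\phi_{i\alpha}}{m_i}\Big].
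\end{equation}

\emph{Step 5: comparison.} Combining \eqref{eq_low} and \eqref{eq_up},
\begin{equation}
\label{eq_combined}
\frac1m\,\E\sum_{i,\alpha}\phi_{i\alpha}\leq D_t+\E\sum_{i,\alpha}p_{i\alpha}\phi_{i\alpha}\Big(\kappa+2-\frac{Mg_{i\alpha}}4\Big).
\end{equation}
A term of the last sum can be positive only if $0<g_{i\alpha}<\theta/2$. For $g$ in this range,
\[
(\kappa+2)\phi(g)=\frac{\kappa+2}{4\theta}\,g^2\Big(\frac g\theta\Big)^{\kappa-1}\leq\frac{M2^{-\kappa}}{16}\,g^2 .
\]
By Lemma \ref{lem_mgf}, $\sum_{i,\alpha}p_{i\alpha}g_{i\alpha}^2\leq1/4$, regardless of $n$. The last sum in \eqref{eq_combined} is therefore at most $M2^{-\kappa}/64\leq1/(64mM)$.

Finally, $g=4\phi(g)$ whenever $g\geq\theta$, so $\gap(p)\leq\theta+4\sum_{i,\alpha}\phi_{i\alpha}$. It follows that
\[
\E[\gap(p)]\leq\theta+\frac1{16M}+4mD_t\leq\frac{8\log_2(mM^2)+25}{M}+4mD_t .
\]
Since $m,M\geq2$, the numerator is at most $16\log_2(mM)+17\leq25\log_2(mM)$. Together with \eqref{eq_jensen}, this proves \eqref{eq_goal}.
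\end{proof}

\begin{corollary}
\label{cor_main}
Assume \textbf{A.\ref{a_game}} holds and $0<\epsilon\leq1/2$. There are
\[
M=O\big(\epsilon^{-1}\log(m/\epsilon)\big)\quad\text{and}\quad T=O\big(m\epsilon^{-3}\log^2(m/\epsilon)\big),
\]
depending only on $m$ and $\epsilon$, with the following property. If RSP is stopped at an independent uniformly random round $\tau\in\{0,\ldots,T-1\}$, then $q(\tau)$ is an $\epsilon$-Nash equilibrium with probability at least $0.9$.
\end{corollary}

\begin{proof}
Take $M=\lceil C\epsilon^{-1}\ln(m/\epsilon)\rceil$ and $T=\lceil240mM^2/\epsilon\rceil$. For a large enough absolute constant $C$, each term on the right of \eqref{eq_avg} is at most $\epsilon/20$. Markov's inequality completes the proof.
\end{proof}

Accuracy is measured here relative to the range of $u$. If no player can ever change $u$ by more than $\epsilon$, every strategy is an $\epsilon$-Nash equilibrium. The corollary is informative for games in which individual players can matter. The next section shows that such games can be costly to solve.

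\section{Lower Bounds}
\label{sec_lower}

In this section every player has $m\geq2$ actions, all players share one utility, and evaluations are exact.

\subsection{Optimality of the Number of Evaluations}

\begin{theorem}
\label{thm_lower}
There are absolute constants $c,\epsilon_0>0$ such that the following holds for $0<\epsilon\leq\epsilon_0$, $m\geq2$ and $n\geq m/\epsilon^3$. For every randomized algorithm that makes at most
\[
\frac{c\,m}{\epsilon^3\ln^5(1/\epsilon)}
\]
evaluations, there is a utility $u:Y\to\{0,\frac12,1\}$ for which the output is an $\epsilon$-Nash equilibrium with probability at most $0.1$.
\end{theorem}

\begin{proof}
We construct a random game and bound the success probability of each deterministic algorithm on it. Averaging over an algorithm's random choices then gives the theorem. The game has three ingredients: a secret that must be learned block by block, a random table that makes exact evaluations behave like noisy ones, and rare prizes that rule out nearly pure outputs.

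\emph{Step 1: the game.} Set
\[
B:=1+\lceil2\log_2(1/\epsilon)\rceil,\quad \gamma:=80B\epsilon,\quad L:=\Big\lfloor\frac1{2B\gamma}\Big\rfloor,\quad T_0:=\Big\lfloor\frac m{64B\gamma^2}\Big\rfloor,\quad T:=\Big\lfloor\frac{LT_0}2\Big\rfloor .
\]
For small $\epsilon_0$ we have $L\geq40$, $LB+1\leq1/\epsilon$, $T\geq\epsilon^{-2}$ and $T=\Theta(m/(\epsilon^3B^5))$. It suffices to treat algorithms that evaluate exactly $T$ distinct points.

Arrange the first $LB$ players in $L$ blocks of size $B$. Give each such player $j$ an independent, uniformly random secret action $\sigma_j$. Let $c_k(y)$ be the number of players $j$ in block $k$ with $y_j=\sigma_j$. Call the block \emph{correct} in $y$ if $c_k(y)=B$. Define
\begin{equation}
\label{eq_f}
f(y):=\frac14+\gamma\sum_{k=1}^L c_k(y)\,\ind\{\text{blocks }1,\ldots,k-1\text{ are correct in }y\}\in\Big[\frac14,\frac34\Big],
\end{equation}
and let $F(q):=\sum_yq(y)f(y)$. Given $\sigma$, let $X(y)$, $y\in Y$, be independent Bernoulli variables with means $f(y)$.

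Next, set
\[
\eta:=\frac1{10^4mT^2},\quad G:=\lceil10\ln(1/\eta)\rceil,\quad\beta:=\frac1{100TG},\quad\ell:=\Big\lceil\frac5{\beta(m-1)}\Big\rceil .
\]
Form $G$ disjoint groups of $\ell$ further players. There are enough players when $\epsilon_0$ is small. Indeed, $G^2=O(\ln^2(m/\epsilon))=O(mB^2)$, so
\[
LB+G\ell=O(1/\epsilon+G+G^2T/m)=O\big(m/(\epsilon^3B^3)\big).
\]
Mark each joint action of each group as a \emph{prize} with probability $\beta$, independently of everything else. Let $J(y)=1$ if some group plays a prize in $y$, and $J(y)=0$ otherwise. Then $\E[J(y)]\leq G\beta=1/(100T)$. The utility is
\[
u(y):=\max\{J(y),X(y)/2\}.
\]

Run the algorithm on the utility $X/2$, and let $q$ be its output. This run is independent of the prizes. With probability at least $0.99$, all of its evaluation points have $J=0$, and then the run on $u$ also outputs $q$. It remains to show that $q$ is an $\epsilon$-Nash equilibrium of $u$ with probability at most $0.09$.

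\emph{Step 2: outputs with a large atom.} Condition on a run for which $q(y^0)\geq\eta$ for some $y^0$. Under $q$, some group plays its part of $y^0$ with probability at least $\eta^{1/G}\geq0.9$. That joint action of the group has $\ell(m-1)$ unilateral deviations, and at least one is a prize except with probability $e^{-5}$. The player making this deviation obtains utility at least $0.9$.

By Markov's inequality, $\sum_yq(y)J(y)\leq0.1$ except with probability $1/(10T)\leq0.01$. In that case $U(q)\leq0.6$. Hence $\gap(q)\geq0.3>\epsilon$, except with conditional probability at most $0.02$.

\emph{Step 3: outputs with no large atom.} Condition on $\sigma$ and on a run for which $q(y)<\eta$ for all $y$. Let $q'$ be $q$ or one of the $LB$ strategies $(\sigma_j,q_{-j})$. Since $\max_\alpha q_j(\alpha)\geq1/m$, every atom of $q'$ has mass at most $m\eta$.

Consider $\sum_yq'(y)(X(y)-f(y))$. The evaluated points contribute at most $Tm\eta$ in absolute value. The other terms are conditionally independent, with mean zero and total variance at most $m\eta$. As $|u-X/2|\leq J$, the conditional expectation of $|U(q')-F(q')/2|$ is at most
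\[
Tm\eta+\sqrt{m\eta}+G\beta\leq0.03/T .
\]
There are at most $1/\epsilon$ strategies $q'$. So all of them satisfy $|U(q')-F(q')/2|\leq\epsilon$, except with probability $0.03/(\epsilon^2T)\leq0.03$.

When these inequalities hold, $\gap(q)\leq\epsilon$ implies $F(\sigma_j,q_{-j})-F(q)\leq6\epsilon$ for all $j\leq LB$. By Lemma \ref{lem_structure}, a sample from $q$ then has all blocks correct with probability at least $1/2$. By Lemma \ref{lem_slow} and Markov's inequality, the unconditional probability that the output has this last property is at most $2e^{-L/8}\leq0.02$.

In total, $q$ is an $\epsilon$-Nash equilibrium with probability at most $0.02+0.03+0.02<0.09$.
\end{proof}

\subsection{Necessity of Sampling and of Mixed Strategies}

The next result shows that a bound free of $n$ requires both randomization and a mixed output.

\begin{theorem}
\label{thm_linear}
Let $n\geq100$.

\noindent(i) For every deterministic algorithm making at most $n/2$ evaluations, there is a utility $u:Y\to\{0,1\}$ for which the output has gap at least $1/4$.

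\noindent(ii) For every randomized algorithm that makes at most $n/100$ evaluations and outputs a pure strategy, there is a utility $u:Y\to\{0,1\}$ for which the output has gap $1$ with probability at least $0.8$.
\end{theorem}

\begin{proof}
(i) Answer every evaluation with $0$. Let $Q$ be the set of evaluated points and $q$ the output. For each $i$ choose $\alpha_i$ with $q_i(\alpha_i)\leq1/2$, and let $q^{(i)}:=(\alpha_i,q_{-i})$. If $y_i=\alpha_i$ for exactly $k$ players, then $\sum_iq^{(i)}(y)\leq k2^{1-k}\leq1$. Hence $\sum_iq^{(i)}(Q)\leq n/2$, and some $i$ has $q^{(i)}(Q)\leq1/2$. The utility $u(y):=\ind\{y_i=\alpha_i,\ y\notin Q\}$ is consistent with the answers, and
\[
g_{i\alpha_i}(q)=(1-q_i(\alpha_i))(1-q^{(i)}(Q))\geq1/4.
\]

(ii) Let the values $u(y)$ be independent Bernoulli variables with mean $3/n$. Fix the algorithm's random choices, and let $y^0$ be its output when every answer is $0$. With probability at least $1-\frac3n(\frac n{100}+1)\geq0.94$, the utility vanishes at $y^0$ and at every point evaluated in that run. With probability at least $1-e^{-3}\geq0.95$, some unilateral deviation from $y^0$ has utility $1$. When both events occur, the output is $y^0$ and its gap is $1$. Averaging gives the claim.
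\end{proof}

\section{Conclusions}
\label{sec_conclusions}

In identical interests games with utility in $[0,1]$, an approximate Nash equilibrium can be learned with one utility evaluation per round, in a number of rounds that does not depend on the number of players. For small $\epsilon$ and $n\geq m/\epsilon^3$, the number of evaluations needed for a constant success probability is $m/\epsilon^3$ up to logarithmic factors. Without randomization or without mixed strategies, the number grows at least linearly in $n$.

The analysis relies on all players responding to one common signal. It applies to an exact potential game whenever the potential itself can be evaluated, with accuracy measured relative to the range of the potential. We do not know whether a bound free of $n$ holds for potentials of bounded range when only the individual utilities are observed. The optimal number of evaluations for $n<m/\epsilon^3$ also remains to be determined.

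\section*{Appendix}

\begin{lemma}
\label{lem_urn}
Draw $p_1,\ldots,p_n$ independently, with $p_i$ Dirichlet with all parameters equal to $1/m_i$. Given $p$, draw $x^1,\ldots,x^M$ independently from $p$. Then:

\noindent(a) $x$ has the distribution $\nu_0$ produced by step (i) of RSP;

\noindent(b) given $x^{-s}$, the slot $x^s$ is distributed as the test action in step (iii);

\noindent(c) given $x$, the $p_i$ are independent and Dirichlet with parameters $(C_{i\alpha}+1/m_i)_\alpha$.
\end{lemma}

\begin{proof}
This is the classical description of the P\'olya urn \cite{BM}. The joint density is proportional to $\prod_{i,\alpha}p_i(\alpha)^{C_{i\alpha}+1/m_i-1}$, which gives (c). The same calculation applies to any $k$ of the slots. Given those slots, the components of a further slot are therefore independent. Component $i$ equals $\alpha$ with probability $(C'_{i\alpha}+1/m_i)/(k+1)$, where $C'_{i\alpha}$ counts occurrences in the $k$ given slots. Taking $k=s-1$ gives (a), and taking $k=M-1$ gives (b).
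\end{proof}

\begin{lemma}
\label{lem_entropy}
The quantities defined in \eqref{eq_D} satisfy $\sum_{t\geq0}D_t\leq4M^2\ln2$, and $D_t\leq2M^2\ln2/\sqrt{t+1}$ for every $t\geq0$.
\end{lemma}

\begin{proof}
Let $H_t:=\KL(\nu_t\|\pi)$. By \eqref{eq_pi}, $Z_0\pi\leq\nu_0\leq2^MZ_0\pi$. Since $Z_0\leq 1$, we get $H_0\leq M\ln2$.

Let $K_s$ be the transition kernel of a round in which slot $s$ is drawn. By Lemma \ref{lem_urn}(b), the slot is overwritten with $y$ with probability $\nu_0(y\,|\,x^{-s})w(y)/2$. This equals $\lambda\,\pi(y\,|\,x^{-s})$, where $\lambda\in[1/4,1/2]$ depends only on $x^{-s}$. Thus $K_s$ preserves the distribution of $x^{-s}$, and it replaces the conditional distribution $\nu_t(\cdot\,|\,x^{-s})$ by
\[
(1-\lambda)\,\nu_t(\cdot\,|\,x^{-s})+\lambda\,\pi(\cdot\,|\,x^{-s}).
\]
In particular, $\pi$ is invariant. The chain rule and convexity give $\KL(\nu_tK_s\|\pi)\leq H_t-D_{t,s}/4$. Since $\nu_{t+1}=\frac1M\sum_s\nu_tK_s$, a second use of convexity gives
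\begin{equation}
\label{eq_drop}
D_t\leq4M(H_t-H_{t+1}).
\end{equation}
Summing over $t$ proves the first claim.

By invariance of $\pi$, the bounds $Z_0\pi\leq\nu_t\leq2^MZ_0\pi$ hold for all $t$. So $\ln(\nu_t/\pi)$ takes values in an interval of length $M\ln2$. Using $\KL(\nu_{t+1}\|\nu_t)\geq0$,
\[
H_t-H_{t+1}\leq\sum_x\big(\nu_t(x)-\nu_{t+1}(x)\big)\ln\frac{\nu_t(x)}{\pi(x)}\leq M\ln2\cdot d_{TV}(\nu_t,\nu_{t+1}).
\]
Because $\lambda\leq1/2$, the kernel of a round has the form $(I+K')/2$ for some Markov kernel $K'$. Hence $\nu_t$ is the mixture of the distributions $\nu_0(K')^j$ with $j\sim\mathrm{Bin}(t,1/2)$. The total variation distance between $\mathrm{Bin}(t,1/2)$ and $\mathrm{Bin}(t+1,1/2)$ is half the largest atom of the former, by unimodality. That atom is at most $1/\sqrt{t+1}$. Therefore $d_{TV}(\nu_t,\nu_{t+1})\leq1/(2\sqrt{t+1})$, and \eqref{eq_drop} gives the second claim.
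\end{proof}

\begin{lemma}
\label{lem_mgf}
For every $p\in\Delta^n$, with $Z$ and $S$ as in \eqref{eq_ZS},
\[
\sum_{i,\alpha}p_{i\alpha}g_{i\alpha}^2\leq\frac14\qquad\text{and}\qquad\ln\E_{y\sim p^w}\big[e^{-Z(p,y)}\big]\leq-\frac{S(p)}4 .
\]
\end{lemma}

\begin{proof}
Unmarked expectations in this proof are over $y\sim p$. Let $A:=\sum_{i,\alpha}p_{i\alpha}g_{i\alpha}^2$. The variables $g_{iy_i}$ are independent and centered, and $\E[u(y)\,|\,y_i]=U(p)+g_{iy_i}$. Their sum thus has variance $A$, and its covariance with $u(y)$ is also $A$. By the Cauchy--Schwarz inequality, $A\leq\operatorname{Var}(u(y))\leq1/4$.

Write $Z=Z(p,y)$ and $S=S(p)$. We have $\E[Z]=0$ and $\E[uZ]=S$, so $\E[wZ]=S/2$. Let $V:=\sum_{i,\alpha}p_{i\alpha}\phi_{i\alpha}^2$. As $0\leq\phi(g)\leq g_+/4$, we have $0\leq V\leq S/4\leq A/16<1$. Any bounded random variable $\xi\geq0$ satisfies
\[
\E[e^{-\xi}]\leq1-\E[\xi]+\tfrac12\E[\xi^2]\leq\exp\big(-\E[\xi]+\tfrac12\E[\xi^2]\big).
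\]
Applying this to the independent variables $\phi_{iy_i}$ gives $\E[e^{-Z}]\leq e^{V/2}\leq1+V\leq1+S/4$.

Finally, use $\ln v\leq v-1$, $e^{-Z}-1+Z\geq0$ and $0<w\leq1$ to obtain
\[
\ln\E_{y\sim p^w}[e^{-Z}]\leq\frac{\E[w(e^{-Z}-1+Z)]-\E[wZ]}{\E[w]}\leq\frac{S/4-S/2}{\E[w]}\leq-\frac S4 .\qedhere
\]
\end{proof}

The last two lemmas use the notation of the proof of Theorem \ref{thm_lower}.

\begin{lemma}
\label{lem_structure}
Suppose $q\in\Delta^n$ satisfies $F(\sigma_j,q_{-j})-F(q)\leq6\epsilon$ for all $j\leq LB$. Then $\prod_{j\leq LB}q_j(\sigma_j)\geq1/2$.
\end{lemma}

\begin{proof}
Let $z_j:=q_j(\sigma_j)$, and let $P_k$ be the product of the $z_j$ over blocks $1,\ldots,k-1$, with $P_1=1$. Then
\[
F(q)=\frac14+\gamma\sum_{k=1}^LP_k\sum_{j\in\text{block }k}z_j ,
\]
and $F(\sigma_j,q_{-j})-F(q)=(1-z_j)\,\partial F/\partial z_j$. Let $j$ lie in block $k$, and let $l>k$. We have $\partial P_l/\partial z_j\geq P_l$, and $P_lz_{j'}\geq P_{l+1}$ for each $j'$ in block $l$. Hence
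\[
\frac{\partial F}{\partial z_j}\geq\gamma\Big(P_k+B\sum_{l=k+1}^LP_{l+1}\Big).
\]
Suppose $P_{L+1}<1/2$, and let $K\leq L$ be the last index with $P_K\geq1/2$. For $j$ in a block $k\leq K$, the hypothesis gives
\[
1-z_j\leq\frac{12\epsilon}{\gamma\,(1+B(K-k-1)_+)} .
\]
Sum this over the players in blocks $1,\ldots,K$. Since $1+\ln L\leq B$,
\[
1-P_{K+1}\leq\sum_j(1-z_j)\leq\frac{12\epsilon}\gamma(2B+1+\ln L)\leq\frac{36}{80}<\frac12 .
\]
This contradicts the choice of $K$.
\end{proof}

\begin{lemma}
\label{lem_slow}
Let a deterministic algorithm observe $X$ at $T$ distinct, adaptively chosen points and output $q$. Then $\E\big[\prod_{j\leq LB}q_j(\sigma_j)\big]\leq e^{-L/8}$.
\end{lemma}

\begin{proof}
Let $y(1),\ldots,y(T)$ be the chosen points. Since they are distinct, each answer is Bernoulli with mean $f(y(t))$, given $\sigma$ and the past. Extend the sequence by drawing $y(T+1)$ from $q$, using an independent seed, and then listing all of $Y$. Answer these further points with fresh Bernoulli variables in the same way.

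Let $\tau_k$ be the first $t$ for which blocks $1,\ldots,k$ are correct in $y(t)$, so that $\tau_0=1$. The expectation in the lemma is the probability that all blocks are correct in $y(T+1)$. It is therefore at most $\PP(\tau_L\leq T+1)$.

Let $\mathcal F_k$ be generated by the seed, the secrets of blocks $1,\ldots,k$, the time $\tau_k$, and the answers received before time $\tau_k$. Call stage $k$ \emph{short} if $\tau_k-\tau_{k-1}<T_0$. This event belongs to $\mathcal F_k$. We claim that its probability given $\mathcal F_{k-1}$ is at most $1/4$.

Condition on $\mathcal F_{k-1}$. By \eqref{eq_f}, the answers before time $\tau_{k-1}$ have means that involve only the first $k-1$ blocks of secrets. The secrets of block $k$ are thus still independent and uniform. Consider the $T_0$ points starting with $y(\tau_{k-1})$.

Let $f_k$ be obtained from \eqref{eq_f} by dropping the terms after the $k$-th. It agrees with $f$ at every point chosen before $\tau_k$. So the probability that the stage is short is unchanged if these $T_0$ answers are generated with means $f_k$. Let $\mu$ be the resulting joint distribution of the answers and the secrets of block $k$. Let $\mu_0$ be the corresponding distribution when $c_k(y)$ is replaced by the constant $B/m$ in $f_k$.

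Under $\mu_0$, the chosen points are independent of the secrets of block $k$, so each $c_k(y(t))$ is $\mathrm{Bin}(B,1/m)$. Since $m^{B-1}\geq\epsilon^{-2}$ and $\gamma\geq\epsilon$, the stage is short under $\mu_0$ with probability at most $T_0m^{-B}\leq1/64$.

The relative entropy between Bernoulli distributions with means $a,b\in[1/4,3/4]$ is at most $(a-b)^2/(b(1-b))\leq\frac{16}3(a-b)^2$. The variance of $\mathrm{Bin}(B,1/m)$ is at most $B/m$. The chain rule therefore gives
\[
\KL(\mu_0\|\mu)\leq\frac{16}3\,T_0\,\gamma^2\,\frac Bm\leq\frac1{12}.
\]
By Pinsker's inequality, the stage is short under $\mu$ with probability at most $1/64+\sqrt{1/24}<1/4$. This proves the claim.

By the Azuma--Hoeffding inequality, the probability that at least $L/2$ stages are short is at most $e^{-L/8}$. If fewer than $L/2$ stages are short, then $\tau_L-1>LT_0/2\geq T$.
\end{proof}

\end{document}
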